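# When do distance-based contiguity constraints admit a balanced plan?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distance-based contiguity constraints require each vertex to reach the root of its district by a shortest path that stays inside the district. They can make a districting model infeasible even when balanced contiguous plans exist. We identify what controls this failure in the worst case. Fix $k$ roots, none more populous than an ideal district, and let $p_{\max}$ be the largest population of a non-root vertex. For every connected graph and all nonnegative edge weights, some distance-based plan has deviation below $p_{\max}+\sigma$, where $\sigma$ is the largest population in the "shadow" of at most $k-1$ vertices. Zero weights recover the weighted Győri–Lovász theorem, and the term $\sigma$ is necessary in the worst case, up to a factor depending only on $k$. On rectangular grids with hop-based distances, and with roots at corners or in distinct rows and columns, the deviation is below $4k^2p_{\max}$ whatever the size of the grid. We also characterize the weights that guarantee deviation below $p_{\max}$ for all populations. For positive weights the condition is a matching test at each vertex, and when it holds a plan can be found in polynomial time. Finally, positive weights with this guarantee exist for all $k$-connected graphs and all choices of roots if and only if $k\le 3$.

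**Keywords:** contiguity; districting; shortest paths; population balance; Győri–Lovász theorem

## 1 Introduction

Inexact contiguity constraints give up some contiguous solutions in exchange for a small integer program. Jolly and Buchanan [10] compare three kinds: tree-based [18], distance-based [6, 13], and DAG-based [16]. They find that feasibility is sensitive to the edge weights. For Iowa's counties, with four corner roots and a tolerance of 50 people, the distance-based model has 954 plans under hop-based distances and none under Euclidean distances.

For exact contiguity there is a classical guarantee. By the Győri–Lovász theorem, a $k$-connected graph can be divided into $k$ contiguous districts with prescribed roots and nearly equal populations. We ask whether inexact constraints have a guarantee of this kind, and whether the edge weights can be chosen to secure it before the populations are known.

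To fix notation, let $G=(V,E)$ be a connected simple graph with edge weights $w_{uv}\ge0$. Let $R=\{r_1,\dots,r_k\}$ be a set of $k\ge2$ roots, let $U=V\setminus R$ be nonempty, and let $d_j(v)$ be the distance from $v$ to $r_j$. Each vertex has a population $p_v\ge0$, and $p(S)$ is the population of a set $S$. Put

$$\bar p=p(V)/k,\qquad p_{\max}=\max_{v\in U}p_v .$$

Throughout, populations are assumed to satisfy $p_{\max}>0$ and $p_{r_j}\le\bar p$ for all $j$.

A *plan* is a partition $(D_1,\dots,D_k)$ of $V$ with $r_j\in D_j$. Its *deviation* is $\max_j|p(D_j)-\bar p|$. It is *distance-based* if every $v\in D_j$ is joined to $r_j$ by a shortest path of $G$ that lies in $D_j$. For positive weights, this says that the binary assignment variables satisfy

$$x_{vj}\le\sum_{u\in N(v)\,:\,d_j(v)=w_{vu}+d_j(u)}x_{uj}\qquad\forall j\in[k],\ \forall v\ne r_j .$$

Such a plan also satisfies the DAG-based constraints built from the same weights. If shortest paths are unique, the distance-based and tree-based models coincide. If $w=0$, every path is shortest, and we obtain exact contiguity.

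The obstruction to balance is the following.

**Definition.** A set $Z\subseteq V\setminus\{v\}$ *blocks* $v\in U$ if $|Z|\le k-1$ and $Z$ meets every shortest path from $v$ to every root. The *shadow* $\mathrm{Sh}(C)$ of $C\subseteq U$ is the set of vertices blocked by some subset of $C\cup R$. Let

$$\sigma=\max\{p(\mathrm{Sh}(C)) : C\subseteq U,\ |C|\le k-1\}.$$

For example, if all shortest paths from $v$ to $r_1$ and to $r_2$ pass through $c\in U\setminus\{v\}$, then $\{c,r_3,\dots,r_k\}$ blocks $v$. Whichever district receives $c$, one of the first two districts cannot receive $v$.

**Our contributions.** We prove that some distance-based plan has deviation below $p_{\max}+\sigma$ (Theorem 1), and that $\sigma$ is necessary in the worst case up to a factor depending on $k$ (Proposition 1). Theorem 1 is an existence result. We call the weights *reliable* if, for all populations, some distance-based plan has deviation below $p_{\max}$. We characterize reliable weights and give a polynomial-time algorithm for positive reliable weights (Theorem 2). We bound the shadows of grid graphs under hop-based distances, under a mild condition on the roots (Theorem 3). Last, we show that every $k$-connected graph has positive reliable weights when $k\le3$, and that this fails for each $k\ge4$ (Theorem 4). All our upper bounds include the term $p_{\max}$, so they do not address tolerances finer than one geographic unit, such as the county-level tolerance above.

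**Outline.** Section 2 reviews related work. Section 3 proves the balance bound and characterizes reliable weights. Section 4 studies the choice of weights, and Section 5 concludes.

## 2 Background and Literature Review

### 2.1 Balanced Contiguous Plans

Győri [8] and Lovász [12] proved that a $k$-connected graph has a partition into $k$ connected parts with prescribed roots and sizes. Chen et al. [4] extended this to vertex weights, with an additive error of one vertex weight, and Chandran et al. [3] gave a constructive proof of the extension. These theorems place no restriction on the paths inside a district. They also assume $k$-connectivity, which no planar graph has when $k\ge6$.

Transportation models for districting go back to Hess et al. [9]. The closest work to ours is by Brieden et al. [2]. They solve a transportation problem with shortest-path costs and read off a *shortest-path diagram*, whose cells are connected but may overlap. They also round fractional assignments with error below one vertex weight. We use both ideas in Section 3.1. Their rounding bound concerns the assignment alone. Our task is to divide the overlaps so that every vertex keeps a path to its root.

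### 2.2 Independent Spanning Trees

Spanning trees are *independent* if the tree paths leaving any one vertex are internally disjoint. Every 3-connected graph has three independent spanning trees [5, 17], and every 4-connected graph has four [7]. For planar triangulations, Schnyder's drawings [15] realize three such trees geometrically. Annexstein and Berman [1] construct directional embeddings, in which each vertex has a neighbor in each of several fixed cones, for 3-connected graphs and for suitably connected acyclic digraphs. The auxiliary costs in Theorem 2 follow their idea for acyclic digraphs.

Reliable weights require the disjoint paths to be shortest paths for one set of symmetric edge lengths. To our knowledge, this requirement has not been studied.

## 3 Theoretical Analysis

### 3.1 Basics

Let $t_j=\bar p-p_{r_j}\ge0$, and consider the transportation problem

$$\min\Big\{\sum_{v\in U}\sum_{j}p_vd_j(v)x_{vj}\ \Big|\ \sum_jx_{vj}=1\ \ \forall v\in U,\quad\sum_{v\in U}p_vx_{vj}=t_j\ \ \forall j,\quad x\ge0\Big\}.\tag{1}$$

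By duality, there are an optimal $x^*$ and a vector $\lambda$ such that $x^*_{vj}>0$ only if $j$ attains

$$\phi(v):=\min_i\,(d_i(v)-\lambda_i).$$

(Vertices with zero population can be assigned to make this true.) We define $\phi$ on all of $V$.

Across an edge, $\phi$ changes by at most the edge's weight, so $\phi(v)\le d_j(v)+\phi(r_j)$. Call $j$ *cheap* for $v$ if equality holds. Since $\phi(r_j)\le-\lambda_j$, any index that attains the minimum is cheap. So $x^*$ uses only cheap indices.

Let $H$ be the digraph on $V$ with an arc $(v,u)$ whenever $v\in U$, $u\in N(v)$, and $\phi(v)=w_{vu}+\phi(u)$. Let $\tau(v)$ be the set of indices $j$ such that $v$ reaches $r_j$ in $H$. Call a plan *efficient* if it minimizes $\sum_j\sum_{v\in D_j}p_vd_j(v)$ among all plans, contiguous or not, with the same district populations.

**Lemma 1.**

1. *A path from $v\in U$ to $r_j$ with no other root is a directed path of $H$ if and only if it is a shortest path and $j$ is cheap for $v$.*
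2. *Every $\tau(v)$ is nonempty.*
3. *If every vertex of a plan reaches its root by a directed path of $H$ inside its district, then the plan is distance-based and efficient.*

*Proof.* A path from $v$ to $r_j$ has length at least $d_j(v)\ge\phi(v)-\phi(r_j)$. Equality holds throughout exactly when $\phi$ drops by the full weight of each edge. This gives item 1. For item 2, follow a shortest path to a cheap root and stop at the first root met.

For item 3, the plan is distance-based and uses only cheap indices, by item 1. Every plan costs at least $\sum_vp_v\phi(v)-\sum_j\phi(r_j)p(D_j)$, with equality if it uses only cheap indices. □

The next lemma is the rounding procedure of [2, Theorem 5]. We include the short proof.

**Lemma 2.** *Suppose items of weight at most $p_{\max}$ are assigned fractionally to districts. In polynomial time, each item can be given wholly to one of the districts sharing it, so that every district's load changes by less than $p_{\max}$.*

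*Proof.* Assign items of weight zero to any district sharing them. Shift weight around cycles, preserving loads, until the bipartite graph of split items and their districts is a forest. Root each tree at a district and visit the districts from the top down.

When we reach district $j$, its parent item (if any) has been assigned, so its current error $e$ satisfies $|e|<p_{\max}$. Take its child items one at a time. If $e\le0$, give the item to $j$, which raises $e$ by less than $p_{\max}$. Otherwise give it to one of the item's child districts, which lowers $e$ by less than $p_{\max}$. Either step preserves $|e|<p_{\max}$. □

### 3.2 The Balance Bound

**Theorem 1.** *For every connected graph, all nonnegative edge weights, and all populations with $p_{\max}>0$ and $p_{r_j}\le\bar p$, there is an efficient distance-based plan with deviation less than $p_{\max}+\sigma$.*

Unequal targets are covered by adding population to the roots, which changes neither $p_{\max}$ nor $\sigma$. If $w=0$ and $G$ is $k$-connected, no vertex is blocked, and Theorem 1 is the weighted Győri–Lovász theorem. Our proof does not use that theorem. If $w=0$ and $G$ is arbitrary, we get a bound for exact contiguity in terms of the population behind small vertex cuts.

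The main step is the following lemma. In its proof, the districts compete for vertices through decaying signals, and a fixed point sets the signal strengths. Generic decay rates keep ties rare. Generic coefficients are used in a related way by Linial et al. [11].

**Lemma 3.** *Let $H$ be a digraph whose sinks are $r_1,\dots,r_k$, with $k\ge1$. Suppose the set $\tau(v)$ of indices of sinks reachable from $v$ is nonempty for every $v$. Let $q\ge0$ be vertex weights that vanish on the sinks, and let $t\ge0$ satisfy*

$$q(\{v:\tau(v)\subseteq J\})\le\sum_{j\in J}t_j\qquad\forall J\subseteq[k].\tag{2}$$

*Then the vertices can be partitioned into $B_1,\dots,B_k,C,X$, with a probability vector $y_c$ on $[k]$ for each $c\in C$, such that:*

1. *$r_j\in B_j$, and every vertex of $B_j$ reaches $r_j$ inside $B_j$;*
2. *$y_{cj}>0$ only if $c$ has an out-neighbor in $B_j$;*
3. *$q(B_j)+\sum_{c\in C}q_cy_{cj}\le t_j$ for all $j$;*
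4. *$|C|\le k-1$, and for each $v\in X$ there are $J\subseteq\tau(v)$ and $C'\subseteq C$ with $|C'|<|J|$ such that every directed path from $v$ to $\{r_j:j\in J\}$ meets $C'$.*

*Proof.* We use induction on $k$. For $k=1$, put every vertex in $B_1$. Now let $k\ge2$.

*Signals.* For each non-sink $v$ and each $j$, choose $\alpha_{vj}\in(0,1/3)$, so that these numbers are algebraically independent over $\mathbb Q$. Let $\Delta$ be the probability simplex on $[k]$. Given $z\in\Delta$, set $h_j(r_j)=z_j$ and $h_j(r_i)=0$ for $i\ne j$. At each non-sink $v$, require

$$g_j(v)=\alpha_{vj}\max_{u\in N^+(v)}h_j(u),\qquad h_j(v)=\max\Big\{0,\ g_j(v)-\max_{i\ne j}g_i(v)\Big\}.\tag{3}$$

The update of $h$ defined by (3) is a $2/3$-contraction in the maximum norm. So (3) has a unique solution, which is nonnegative and continuous in $z$.

At each vertex, at most one $h_j$ is positive. If $h_j(v)>0$ at a non-sink, some out-neighbor has a strictly larger value of $h_j$. Repeating this step leads to $r_j$ through vertices with $h_j>0$. In particular,

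$$g_j(v)>0\quad\Longrightarrow\quad j\in\tau(v)\text{ and }z_j>0.\tag{4}$$

*The fixed point.* Consider pairs $(z,y)$, where $z\in\Delta$ and $y_v\in\Delta$ for each non-sink $v$. Map such a pair to the set of all $(z',y')$ for which

- $y'_v$ is supported on the indices maximizing $g_j(v)$, computed at $z$;
- $z'$ is supported on the indices maximizing the slack $t_j-\sum_vq_vy_{vj}$.

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(z,y)$. Let $S$ be the support of $z$. The slacks have a nonnegative sum by (2), so each $j\in S$ has nonnegative slack.

For $j\in S$, let $B_j=\{v:h_j(v)>0\}$. Every non-sink $v\in B_j$ has $y_{vj}=1$. Let $C_0$ be the set of non-sinks at which $\max_jg_j$ is positive and attained at least twice. By (4), $y_c$ is supported on $S$ for each $c\in C_0$. Items 1–3 now hold for the indices in $S$ and the vertices in $C_0$.

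*Ties are rare.* For nonempty $J\subseteq S$, let $W_J=\{v:\tau(v)\cap S\subseteq J\}$. We claim that

$$|C_0\cap W_J|\le|J|-1.\tag{5}$$

No arc leaves $W_J$. For each non-sink $v\in W_J$ and each $j$, either $h_j(v)=0$, or $v\notin C_0$ and

$$h_j(v)=\alpha_{vj}h_j(u)-\alpha_{vi}h_i(u')$$

for some $i\neq j$ and some out-neighbors $u,u'$ of $v$. These equations form a linear system $h=Ah+b$ for the values at the non-sinks of $W_J$. Let $F$ be the field generated by the $\alpha_{vj}$ with $v\notin C_0$. The entries of $A$ lie in $F$, and the entries of $b$ are $F$-linear combinations of the $z_j$ with $j\in J$. Each row of $A$ has absolute sum below $2/3$, so $I-A$ is invertible. Hence every value of $h$ on $W_J$ is an $F$-linear combination of the $z_j$ with $j\in J$.

Fix $j_0\in J$. A ratio of two positive values of $h$ on $W_J$ therefore lies in

$$F'=F(z_j/z_{j_0}:j\in J),$$

which has transcendence degree at most $|J|-1$ over $F$. Each $c\in C_0\cap W_J$ has a tie $g_i(c)=g_j(c)>0$ with $i\ne j$, which gives $\alpha_{ci}/\alpha_{cj}\in F'$. Take one such ratio for each $c$. These ratios are algebraically independent over $F$, which proves (5). Taking $J=S$ gives $|C_0|\le|S|-1$.

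*The remaining vertices.* Let $B=\bigcup_{j\in S}B_j$, and let $X_0$ consist of the vertices outside $B\cup C_0$ with $\tau(v)\cap S\neq\emptyset$. For $v\in X_0$, put $J=\tau(v)\cap S$. Consider a directed path from $v$ to $r_j$ with $j\in J$. The vertex $c$ just before its first vertex in $B$ has $\max_ig_i(c)>0$ and is not in $B$. So $c\in C_0\cap W_J$. By (5), item 4 holds for $v$ with $C'=C_0\cap W_J$.

If $S=[k]$, we are done. Otherwise, by (4), the vertices not yet placed are exactly those with $\tau(v)\cap S=\emptyset$. No arc leaves this set, and the digraph it induces has $k-|S|$ sinks and inherits (2). Apply induction to it and combine the two partitions. The combined set $C$ has at most $(|S|-1)+(k-|S|-1)\le k-1$ vertices. □

*Proof of Theorem 1.* Take $H$, $t$, and $x^*$ from Section 3.1. Let $X'$ be the set of $v\in U$ that have a cheap index $j\notin\tau(v)$. By Lemma 1, every shortest path from such a $v$ to $r_j$ contains another root, so $R\setminus\{r_j\}$ blocks $v$.

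Put $q=p$ on $U\setminus X'$ and $q=0$ elsewhere. Since $x^*$ assigns each $v\in U\setminus X'$ within $\tau(v)$, condition (2) holds. Apply Lemma 3.

We claim that $X\cup X'\subseteq\mathrm{Sh}(C)$. For $X'$ this was just shown. For $v\in X$, take $J$ and $C'$ from item 4, and let $Z=C'\cup\{r_i:i\notin J\}$. Then $|Z|\le k-1$ and $v\notin Z$. Suppose a shortest path from $v$ to a root avoids $Z$. Cut it at its first root $r_j$. Then $j\in J\subseteq\tau(v)$, so $j$ is cheap for $v$ by Lemma 1. By the same lemma, the path is a directed path of $H$. It therefore meets $C'$, a contradiction. So $Z$ blocks $v$, and

$$s:=p(X\cup X')\le\sigma .$$

Let $\ell_j=q(B_j)+\sum_{c\in C}q_cy_{cj}$. The differences $t_j-\ell_j$ are nonnegative and sum to $s$.

Place $B_j$ in district $j$, and round $C$ by Lemma 2, using the weights $q$. Then repeatedly give an unassigned vertex the district of an assigned out-neighbor. This assigns all of $X$, because every vertex reaches a root. By Lemma 1, the resulting plan is distance-based and efficient.

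Finally, $p(D_j)-\bar p$ is the sum of three terms:

- the shortfall $\ell_j-t_j\in[-s,0]$;
- the population $p(D_j\cap(X\cup X'))\in[0,s]$;
- a rounding error of absolute value less than $p_{\max}$.

Thus $|p(D_j)-\bar p|<p_{\max}+s$. □

Next we show that shadows are real obstructions. The values $p_v$ act as upper bounds on the populations.

**Proposition 1.** *If $\sigma>0$, there are populations $p'$, with $p'\le p$ on $U$, for which every distance-based plan has deviation at least $\sigma/(k4^{k-1})$.*

*Proof.* Let $C$ attain $\sigma$. The set $C\cup R$ has at most $4^{k-1}$ subsets of size at most $k-1$. One of them, $Z$, blocks a set $Y$ with $p(Y)\ge\sigma/4^{k-1}$. Let $J=\{j:r_j\notin Z\}$, so that $|Z\cap U|<|J|$.

Set $p'=p$ on $Y$, give each root in $Z$ population $p(Y)/|J|$, and set $p'=0$ elsewhere. The ideal population is then $p(Y)/|J|$. In any plan, some district $D_j$ with $j\in J$ misses $Z$. If the plan is distance-based, this district also misses $Y$, and so it has population zero. □

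### 3.3 Reliable Weights

A *fan* at $v\in U$ is a set of $k$ paths from $v$, one to each root, that share only $v$.

**Theorem 2.** *For nonnegative weights, (a) and (b) are equivalent. For positive weights, both are equivalent to (c).*

- *(a) The weights are reliable.*
- *(b) Every $v\in U$ has a fan of shortest paths.*
- *(c) Every $v\in U$ has distinct neighbors $u_1(v),\dots,u_k(v)$ such that, for each $j$, we have $u_j(v)\in U\cup\{r_j\}$ and $d_j(v)=w_{v,u_j(v)}+d_j(u_j(v))$.*

*If the weights are positive and reliable and the data are rational, an efficient distance-based plan with deviation below $p_{\max}$ can be found in polynomial time.*

Condition (c) can be tested with one bipartite matching per vertex.

*Proof.* If (b) holds, no vertex is blocked, and Theorem 1 gives (a).

Suppose (b) fails at $v$. Form the digraph with an arc $(a,b)$ whenever $ab\in E$ and $\mathrm{dist}(v,b)=\mathrm{dist}(v,a)+w_{ab}$. Its directed paths from $v$ are exactly the shortest paths from $v$. By Menger's theorem, some set $Z$ blocks $v$. Add roots to $Z$ until $|Z|=k-1$. Put population one on each vertex of $Z\cup\{v\}$ and zero elsewhere, so that $\bar p=p_{\max}=1$. In a distance-based plan, the district of $v$ also meets $Z$, so the deviation is at least one. Thus (a) fails.

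The first edges of the fans show that (b) implies (c). It remains to give an algorithm assuming (c) and positive weights. This will also prove that (c) implies (a).

*First transportation problem.* Solve (1) and form $H$. It is acyclic because $\phi$ strictly decreases along arcs. If $j$ is cheap for $v\in U$, iterating $u_j$ gives a shortest path to $r_j$ with no other root. By Lemma 1, $\tau(v)$ is therefore exactly the set of cheap indices. Moreover, for $j\in\tau(v)$, the vertex $u=u_j(v)$ is an out-neighbor of $v$ with $j\in\tau(u)\subseteq\tau(v)$.

*Auxiliary costs.* We construct numbers $\gamma_{vj}$, for $j\in\tau(v)$, with the following property. For each $v\in U$ and $j\in\tau(v)$, some out-neighbor $u$ of $v$ has $j\in\tau(u)$ and

$$\gamma_{uj}-\gamma_{vj}<\gamma_{ui}-\gamma_{vi}\qquad\forall i\in\tau(u)\setminus\{j\}.\tag{6}$$

We maintain two invariants: all costs defined so far are integer multiples of a number $\eta>0$, and distinct sets of them have distinct sums. Start with $\gamma_{r_jj}=2^{-j}$ and $\eta=2^{-k}$. Process $U$ in order of increasing $\phi$.

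At $v$, match the vertices $\{u_j(v):j\in\tau(v)\}$ to the indices $\tau(v)$, where $u$ may be matched to $i\in\tau(u)$ at cost $\gamma_{ui}$. A perfect matching exists by (c). By the invariants, the cheapest one, $M$, beats every other by at least $\eta$. So $M$ stays optimal if every cost outside $M$ is lowered by $\eta/k$. Duality for this modified assignment problem gives integer multiples $a_u,b_i$ of $\eta/k$ with

$$a_u+b_i=\gamma_{ui}\ \text{ on }M,\qquad a_u+b_i\le\gamma_{ui}-\eta/k\ \text{ off }M.$$

Set $\gamma_{vi}=b_i+2^{-i}\eta/k$. For $(u,j)\in M$, the left side of (6) is less than $a_u$ and the right side is greater than $a_u$. So (6) holds.

Replace $\eta$ by $\eta/(k2^k)$. Distinct sets still have distinct sums, because a sum taken modulo the old $\eta/k$ reveals which new costs it contains. The duals can be chosen with absolute value $O(k)$ times the largest cost, so the encoding length of a cost grows by $O(k)$ bits per step.

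*Second transportation problem.* Solve (1) again, with $\gamma_{vj}$ in place of $d_j(v)$ and with variables only for $j\in\tau(v)$. This problem is feasible because of $x^*$. We obtain a solution $x'$ and a vector $\mu$ such that $x'_{vj}>0$ only if $j$ minimizes $\gamma_{vi}-\mu_i$ over $i\in\tau(v)$.

Suppose $x'_{vj}>0$, and take $u$ from (6). Adding (6) to the inequality $\gamma_{vj}-\mu_j\le\gamma_{vi}-\mu_i$ shows that $j$ is the unique minimizer for $u$. So $u=r_j$ or $x'_{uj}=1$.

Round $x'$ by Lemma 2. The deviation is below $p_{\max}$, and every non-root has an out-neighbor in its own district. Since $H$ is acyclic, Lemma 1 shows that the plan is distance-based and efficient. □

## 4 Choosing the Edge Weights

### 4.1 Hop-Based Distances on Grid Graphs

Grid graphs have no fans when $k>4$. Nevertheless, their shadows are small.

**Theorem 3.** *Let $G$ be a rectangular grid graph with unit edge weights. Suppose that any two roots in a common row or column are its two ends. Then, for all populations, there is an efficient distance-based plan with deviation less than $4k^2p_{\max}$.*

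The assumption holds for the four corners and for roots in distinct rows and columns.

*Proof.* We show that if $Z$ blocks $v$, then $Z$ has a vertex in the row of $v$ within distance $k$ of $v$. Suppose not, and put $v$ at the origin. The other vertices fall into four open half-axes and four open quadrants. We show that each of these regions has at least as many vertices of $Z$ as roots, which contradicts $|Z|<k$.

A half-axis contains at most one root, and the straight path to that root meets $Z$.

By symmetry, it remains to treat $Q=\{(x,y):x,y\ge1\}$. The roots in $Q$ lie in distinct rows and columns. Let $s$ be the least positive integer such that column $s$ has no vertex of $Z\cap Q$. Then $s\le k$. Each of the columns $1,\dots,s-1$ contains a vertex of $Z\cap Q$ and at most one root in $Q$.

For a root $(x,y)\in Q$ with $x\ge s$, consider the shortest path

$$(0,0)\to(s,0)\to(s,y)\to(x,y).$$

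Its first two legs avoid $Z$, so it meets $Z$ in row $y$, to the right of column $s$. Different roots give different vertices of $Z$. This proves the claim for $Q$.

Hence every vertex of $\mathrm{Sh}(C)$ lies in the same row as some other vertex of $C\cup R$, within distance $k$ of it. So $|\mathrm{Sh}(C)|\le2k(2k-1)$, and Theorem 1 applies. □

Ties between shortest paths matter here. On the grid $\{1,\dots,N\}^2$, take roots $(1,2)$ and $(2,1)$. Shorten the two edges joining them to $(2,2)$ by any $\varepsilon\in(0,1)$. Then all $(N-1)^2$ vertices with both coordinates at least two must share the district of $(2,2)$.

### 4.2 Designing Reliable Weights

Theorem 2 with $w=0$ shows that exact contiguity guarantees deviation below $p_{\max}$ precisely when every non-root has a fan. This holds in every $k$-connected graph. We now ask whether positive weights can keep the guarantee.

**Theorem 4.** *If $k\in\{2,3\}$ and every non-root has a fan, then $G$ has positive reliable weights. For every $k\ge4$, some $k$-connected graph with $k$ prescribed roots has no positive reliable weights.*

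*Proof.* This is the content of Lemmas 4 and 5. □

We use the following theorem of Mondshein and of Cheriyan and Maheshwari [5], in the form given by Schmidt [14, Definition 9 and Theorem 10]. An ear is *long* if it has an inner vertex, and all vertices of the initial cycle count as inner. If $rt$ and $ru$ are distinct edges of a 3-connected graph, then the graph has an open ear decomposition such that:

- the initial cycle contains $rt$;
- the last long ear has $u$ as its only inner vertex;
- each inner vertex of any other long ear is adjacent to an inner vertex of a later ear.

**Lemma 4.** *If $k\in\{2,3\}$ and every non-root has a fan, then $G$ has positive reliable weights.*

*Proof.* First let $k=3$. Adding a triangle on $R$ makes $G$ 3-connected. Apply the theorem with $(r,t,u)=(r_1,r_2,r_3)$. Delete $r_1r_2$ from the initial cycle, and discard the last long ear and all ears that are not long. This leaves paths $Q_1,\dots,Q_m$ of $G$ whose interiors partition $U$.

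Give height $0$ to $r_1$ and $r_2$, height $i$ to the interior of $Q_i$, and height $m+1$ to $r_3$. The two ends of $Q_i$ are distinct and have height below $i$. Every non-root has a higher neighbor.

We place the vertices at distinct points of the plane by assigning abscissae $\xi\in[0,1]$. The goal is for each $v\in U$ to have distinct neighbors $u_1,u_2,u_3$ lying weakly southwest, southeast, and northeast of $v$, respectively, with $u_j\in U\cup\{r_j\}$.

Set $\xi(r_1)=0$ and $\xi(r_2)=\xi(r_3)=1$. Step $i$ places the interior of $Q_i$. After step $i\ge0$, call a vertex of height at most $i$ *open* if it is $r_1$ or $r_2$, or if it has a neighbor of height above $i$. We maintain that open vertices have distinct abscissae.

Let $Q_i=(a,v_1,\dots,v_f,a')$. All lower neighbors of its interior are open before step $i$. Let $b$ be the rightmost of them, and reverse $Q_i$ if necessary so that $a\ne b$. If $a'=b$, let $s=f$. Otherwise choose $s$ with $v_s$ adjacent to $b$.

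Take an open interval with right end $\xi(b)$ that contains no earlier abscissa. It lies in $(0,1)$ because $\xi(b)>\xi(a)\ge0$. Give $v_1,\dots,v_f$ distinct abscissae in this interval, increasing from both ends of the path toward $v_s$. If $b$ is not open after this step, move $v_s$ to abscissa $\xi(b)$. The invariant is preserved.

For $v_q$ with $q\ne s$, let $u_2$ be its neighbor on $Q_i$ in the direction of $v_s$, and let $u_1$ be its other neighbor on $Q_i$. For $v_s$, let $u_2=b$, and let $u_1$ be its predecessor on $Q_i$. In each case, for the vertex $v$ in question,

$$\xi(u_1)<\xi(v)\le\xi(u_2),\qquad 0<\xi(v)\le1,$$

and neither neighbor is higher than $v$. Hence $u_1\ne u_2$, $u_1\in U\cup\{r_1\}$, and $u_2\in U\cup\{r_2\}$.

It remains to choose $u_3$ for $v\in U$. If $v$ is adjacent to $r_3$, take $u_3=r_3$. Otherwise, let $i$ be the greatest height of a neighbor of $v$. If $v$ is not the vertex $b$ of step $i$, it lies left of the whole interior of $Q_i$, and any neighbor there will do. If $v=b$, it is not open after step $i$, and we take $u_3=v_s$. In all cases $u_3$ is strictly higher than $v$, so it differs from $u_1$ and $u_2$.

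Give each edge its Manhattan length, which is positive. Iterating $u_j$ traces a path that is monotone in both coordinates and ends at $r_j$. Its length is the Manhattan distance between its ends, so it is a shortest path. Condition (c) of Theorem 2 follows.

For $k=2$, add a third root adjacent to all of $U$, apply the construction, and delete that root. The paths to $r_1$ and $r_2$ survive and remain shortest, so (c) still holds. □

Ties cannot be avoided in Lemma 4. Take $K_{2,3}$ with degree-two vertices $a_1,a_2,a_3$, join each $a_i$ to a new vertex $r_i$, and add a triangle on the roots. A fan at $a_i$ reaches the other two $a$'s through different middle vertices. With unique shortest paths, the three pairs $\{a_i,a_j\}$ would need three different middle vertices, and there are only two.

**Lemma 5.** *For every $k\ge4$, some $k$-connected graph with $k$ prescribed roots has no positive reliable weights.*

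*Proof.* Start with a wheel that has hub $o$ and rim $a_1b_1a_2b_2$. Add:

- adjacent vertices $a_1',a_2'$, each joined to $r_1$ and $r_2$, with edges $a_1a_1'$ and $a_2a_2'$;
- adjacent vertices $b_1',b_2'$, each joined to $r_3$ and $r_4$, with edges $b_1b_1'$ and $b_2b_2'$.

Make $R$ a clique, and join any further roots to all nine non-roots. Up to symmetry, Table 1 gives a fan at every non-root, with the further roots reached by single edges. Since $R$ is a clique, the graph is $k$-connected.

Table 1: Fans in the graph of Lemma 5

| Start | to $r_1$ | to $r_2$ | to $r_3$ | to $r_4$ |
|---|---|---|---|---|
| $a_1'$ | $a_1'r_1$ | $a_1'r_2$ | $a_1'a_1b_1b_1'r_3$ | $a_1'a_2'a_2b_2b_2'r_4$ |
| $a_1$ | $a_1a_1'r_1$ | $a_1oa_2a_2'r_2$ | $a_1b_1b_1'r_3$ | $a_1b_2b_2'r_4$ |
| $o$ | $oa_1a_1'r_1$ | $oa_2a_2'r_2$ | $ob_1b_1'r_3$ | $ob_2b_2'r_4$ |

Suppose the graph has positive reliable weights. By Theorem 2, we may fix a fan of shortest paths at each non-root. Each path in a fan contains only one root.

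In the fan at $a_1'$, the paths to $r_3$ and $r_4$ must leave $\{a_1',a_2'\}$ by the two edges $a_i'a_i$. Write them as

$$P_1=a_1'a_1\cdots s_1,\qquad P_2=a_1'a_2'a_2\cdots s_2,\qquad\{s_1,s_2\}=\{r_3,r_4\}.$$

Likewise, the fan at $a_2'$ contains a path $P_3=a_2'a_1'a_1\cdots$ ending at $s_1$ or $s_2$. By $P_2$, the vertex $a_2'$ is strictly closer to $s_2$ than $a_1'$ is. So $P_3$ ends at $s_1$.

In the fan at $a_1$, the paths to $r_3$ and $r_4$ use up $b_1$ and $b_2$. The paths to $r_1$ and $r_2$ use the two edges $a_ia_i'$. One of them must therefore begin $a_1oa_2a_2'$. Likewise, $a_2oa_1a_1'$ is a shortest path.

Put $\alpha=w_{oa_1}+w_{oa_2}$, $\beta=w_{a_1'a_2'}$, and $c_i=w_{a_ia_i'}$. The four shortest paths $a_1'a_2'a_2$, $a_2'a_1'a_1$, $a_1oa_2a_2'$, and $a_2oa_1a_1'$ give

$$\beta+c_2\le c_1+\alpha,\quad\beta+c_1\le c_2+\alpha,\quad\alpha+c_2\le c_1+\beta,\quad\alpha+c_1\le c_2+\beta .$$

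Summing shows that all four are equalities.

So $a_2'a_2oa_1$ has the same length as the initial segment $a_2'a_1'a_1$ of $P_3$. Continuing it along $P_1$ gives a shortest walk to $s_1$. The path $P_1$ visits some $b_j$ after $a_1$, and hence

$$w_{ob_j}\ge\mathrm{dist}(o,b_j)>w_{oa_1}.$$

Similarly, $a_1'a_1oa_2$ continued along $P_2$ is a shortest walk to $s_2$. This gives $w_{ob_{j'}}>w_{oa_2}$ for a vertex $b_{j'}$ of $P_2$. The paths $P_1$ and $P_2$ belong to one fan, so $j\ne j'$. Therefore

$$w_{ob_1}+w_{ob_2}>w_{oa_1}+w_{oa_2}.$$

The graph has a symmetry exchanging the $a$'s with the $b$'s, so the same argument gives the reverse inequality, a contradiction. □

## 5 Conclusion

We have given a feasibility guarantee for distance-based contiguity constraints and identified the obstruction that it depends on. There are three main takeaways.

1. Up to the rounding term $p_{\max}$ and a factor depending on $k$, shadows determine the worst-case deviation. The plan that meets the bound is also efficient, so at its district populations contiguity adds nothing to the total distance traveled.

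2. Ties between shortest paths are useful. They give bounded deviation on grids, and some three-district instances have reliable weights only when ties are allowed.

3. With two or three districts, positive weights chosen from the graph and roots alone match the Győri–Lovász guarantee. With four or more districts, they cannot always do so.

Several questions remain. Can the plan in Theorem 1 be found in polynomial time when $\sigma>0$? If a planar graph has four roots on its outer face and a fan at every other vertex, does it have positive reliable weights? Finally, Lemma 5 uses the fact that all districts share one metric. Can DAG-based constraints, with a separate orientation for each root, match the Győri–Lovász guarantee for every $k$?
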